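# Robust, activity-efficient memory in nonlinear recurrent networks requires bursts

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent networks that recall a stimulus after a delay $\tau$ obey an uncertainty relation: their activity cost is at least $\tau^2$ times their robustness to noise. Simulations have suggested that a similar tradeoff governs nonlinear networks, and that it favors high-rank, transient solutions. Here we determine the nonlinear tradeoff, up to constant factors, over networks of every size. For tanh networks with gain $L$ and a large-deviation noise barrier $V$ small compared with $L$, the least activity needed to recall one bit is of order
$$L^{-1}+L^{-2/3}\big[(V\tau^2)^{1/3}+\tau V^{2/3}\big].$$
At the robustness of a line attractor, this reduces the activity cost from order $\tau$ to order $\tau^{1/3}$. The optimum is attained by storing the stimulus at low amplitude and periodically compressing it into a brief burst that engages the nonlinearity. We prove that at long delays every near-optimal network bursts repeatedly, has high rank, and is strongly nonnormal. Fixed-point attractors are polynomially less efficient, whatever their weights. For other smooth activations, the exponents depend only on the order of the nonlinearity at rest.

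## 1 Introduction

Many recurrent circuits can hold the same memory. It may sit at a fixed point, travel along a feedforward chain (Ganguli et al., 2008; Goldman, 2009), or be reactivated intermittently (Mongillo et al., 2008). Whether cortical delay activity is persistent or consists of brief bursts remains debated (Lundqvist et al., 2016; Constantinidis et al., 2018). A normative approach asks which mechanism achieves a given reliability at the lowest cost.

Qian and Pehlevan (2026) made this question precise for a minimal stimulus recall task. For linear recurrent neural networks (RNNs), they proved that activity $E_x$ and noise sensitivity $E_q$ satisfy $E_xE_q\ge\tau^2$. In trained tanh networks they observed a similar inverse relation. They also observed that fixed points disappear and rank grows as activity is penalized more strongly. Their proof does not extend to nonlinear dynamics, and training cannot show whether these observations are laws or features of the solutions that gradient descent finds. The distinction matters because nonlinear networks can correct errors, which linear networks cannot.

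Here we solve the nonlinear problem up to constants. We find the frontier between activity, gain and robustness by proving lower bounds for all networks and constructing networks that meet them. The $\tau^2$ law fails by a polynomial factor. The structural observations, however, become theorems: robust, activity-efficient networks must have high rank and nonnormal weights, and they cannot rely on fixed points. They must also burst throughout the delay.

## 2 The solution space of nonlinear stimulus recall

Consider a network of any size $N$,
$$\dot x=-x+W\phi(x)+\eta(t),\qquad x(0)=zb,\qquad y=c^\top\phi(x),\qquad \|c\|=1,\tag{1}$$
with a uniformly random stimulus $z\in\{-1,1\}$ and a perturbation $\eta$. The network is a *solution* if $y(\tau)=z$ for both stimuli when $\eta=0$. The output is unconstrained at other times. We assume that $\phi$ is smooth, that $\phi'$ is positive and bounded, and that
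$$\phi(s)=s+as^p+O(s^{p+1}),\qquad a\neq0,\quad p\ge2.$$
If $p$ is odd, we also assume that $\phi$ is odd. Thus $\tanh$ has $p=3$, while a sigmoid measured from a generic baseline has $p=2$.

We evaluate solutions along three axes.

- The **gain** is a bound $\|W\|_2\le L$ on the operator norm.
- The **activity** is $E=\mathbb E_z\int\|r(t)\|^2dt$, where $r=\phi(x)$ and $\eta=0$. The integral runs from $0$ to any horizon in $[\tau,\infty]$; our results hold for every choice. We write $P=E/\tau$.
- The **barrier** is the least perturbation energy that causes an error:
$$\mathcal V=\inf\Big\{\int_0^\tau\|\eta\|^2dt:\ |y(\tau)-z|\ge\tfrac12\text{ for some }z\Big\}.$$

The barrier is the Freidlin–Wentzell exponent of the task: under white noise of small amplitude $\sigma$, errors have probability $\exp(-(\mathcal V+o(1))/2\sigma^2)$ (Freidlin and Wentzell, 2012). In a linear network, $\mathcal V=1/(4\int_0^\tau\|q\|^2dt)$, where $q(t)=e^{(W-I)^\top t}c$ is the adjoint state. The argument of Qian and Pehlevan then gives
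$$E\ge4\mathcal V\tau^2.\tag{2}$$
A line attractor has activity of order $\tau$ during the delay and a barrier of order $1/\tau$.

In the main text and Appendix A, unspecified constants depend only on $\phi$, unless a subscript indicates otherwise.

### 2.1 Nonlinearity replaces the uncertainty relation with a different frontier

Let $E^\star(\tau,L,V)$ be the infimum of $E$ over all solutions with $\|W\|_2\le L$ and $\mathcal V\ge V$.

**Theorem 1.** *There are $L_0,v_0>0$ such that, for all $\tau\ge1$, $L\ge L_0$ and $0\le V\le v_0L$,*
$$E^\star(\tau,L,V)\ \asymp\ \frac1L+\Big(\frac{V\tau^2}{L^2}\Big)^{1/3}+\tau\Big(\frac VL\Big)^{\frac{p+1}{2p}}.\tag{3}$$

The lower bound is proved in App. A and the upper bound in Apps. B and C. The condition on $V$ selects the activity-efficient regime, where activity during the delay can be small compared with the required output.

The three terms pay for producing the output, keeping time, and protecting the stimulus. For tanh, the last term dominates once $V\tau\gtrsim1$, that is, once the network must be as robust as a line attractor. It is linear in $\tau$, whereas (2) is quadratic.

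### 2.2 Optimal solutions alternate quiet storage with regenerative bursts

The last exponent has a simple explanation. Measure time in units of $1/L$, and put $v=V/L$. Storing a signal linearly at power $P$ for a time $\Delta$ provides a barrier of order $P/\Delta$. The signal must therefore be restored at least every $\Delta\approx P/v$.

Restoration requires the nonlinearity, which is weak at low amplitude. At a fixed activity cost, the best way to engage it is to release the entire budget $P\Delta$ of one interval in a single burst. The nonlinear part of that burst has energy $(P\Delta)^p$, and this must also exceed $v$. Balancing the two requirements gives
$$P\approx v^{\frac{p+1}{2p}},\qquad \Delta\approx\nu:=(L/V)^{\frac{p-1}{2p}}.$$

Our construction is a chain of such stages. Banks of weakly damped oscillators store a pulse and refocus it, nonnormal chains amplify it, and nonlinear units restore its shape. Restoration cannot correct the arrival time of the pulse. The output must therefore be broadened to cover the accumulated timing error, which accounts for the middle term of (3).

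### 2.3 Efficiency and robustness force bursts, high rank and nonnormality

The main features of this construction are unavoidable. Let $\kappa$ be the least condition number of an eigenvector matrix of $W$. It equals $1$ for normal $W$, and we set it to $\infty$ if $W$ is not diagonalizable.

**Theorem 2.** *Consider any solution with $\tau,L\ge1$ and $\|W\|_2\le L$.*

*(a) If $P$ is sufficiently small and $k=\min\{\operatorname{rank}W+1,\ \kappa^2\}$, then*
$$\mathcal V\le CL\,k^{1/p}P^{2-1/p}.$$

*(b) Fix $K\ge1$. Suppose that $\mathcal V\ge V$ and $P\le K(V/L)^{(p+1)/2p}$, where $V/L>0$ is sufficiently small in terms of $K$. Then*
$$\operatorname{rank}W\ge c_K\nu,\qquad \kappa^2\ge c_K\nu.$$
*Moreover, divide the delay into consecutive windows of length $C_K\nu/L\le\tau$, discarding any remainder. For each stimulus, $\|r(t)\|^2$ reaches $c_K\nu P$ in at least half of these windows.*

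When the last term of (3) dominates, part (b) applies to every network within a constant factor of the optimum. By Markov's inequality, activity of size $c_K\nu P$ occupies only a fraction $O_K(1/\nu)$ of the delay. The peaks are therefore tall, brief and recurrent. For tanh, $\nu=(L/V)^{1/3}$.

Persistent activity is less efficient, and stronger weights do not help it.

**Proposition 3.** *Let $x^*\ne0$ be a fixed point of (1), for any $W$, with $P_*=\|\phi(x^*)\|^2$ sufficiently small. A perturbation of energy at most $CP_*^{(p+1)/2}$ and duration $P_*^{-(p-1)/2}$ carries $x^*$ to the origin.*

For tanh networks at fixed gain and with $V=1/\tau$, these results order the solution classes as follows.

| Class | Activity |
|---|---|
| Linear networks | $\gtrsim\tau$ |
| Storage at a fixed point throughout the delay | $\gtrsim\tau^{1/2}$ |
| Bounded rank, or normal weights | $\gtrsim\tau^{2/5}$ |
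| All networks | $\asymp\tau^{1/3}$ |

Robustness is essential to the conclusion about rank. With horizon $\tau$ and no barrier requirement, a single unstable mode growing from an exponentially small input already solves the task with activity $O(1/L)$.

## 3 Discussion

Nonlinearity changes the exponents of the tradeoff between activity and robustness, but preserves its preference for high-rank, nonnormal dynamics. It also supplies a normative reason for intermittent delay activity. Bursts are often explained through short-term synaptic plasticity (Mongillo et al., 2008). Here they are forced in networks with fixed synapses, because concentrating activity in time is the cheapest way to obtain error correction from a smooth nonlinearity.

Our results connect to earlier analyses of noise in attractor and feedforward memories (Ganguli et al., 2008; Lim and Goldman, 2012), of nonlinear error correction in chains (Toyoizumi, 2012), and of efficient dynamics in optimized networks (Ghazizadeh and Ching, 2021; Ritter and Chadwick, 2025). To our knowledge, matching bounds over all nonlinear RNNs were not previously available for this problem.

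Several ingredients have clear precedents. Sarpeshkar (1998) argued that analog processing with optimally spaced restoration uses resources efficiently. Pulse regeneration appears in synfire chains (Diesmann et al., 1999) and silicon axons (Minch et al., 1994). Combining a filter with an amplitude expander to sustain Gaussian pulses goes back to Cutler (1955). Our oscillator bank adapts constructions of François et al. (2025) and Qian and Pehlevan (2026), and our amplifier is a Hatano–Nelson chain (Hatano and Nelson, 1996).

The results have several limitations. We constrain the operator norm, whereas Qian and Pehlevan penalize the Frobenius norm. Our lower bounds apply to both, but the sharp Frobenius law remains open. The constructed networks have rank $O(L\tau)$ and may have many more neurons, and we do not show that the rank bound in Theorem 2 is attained. Finally, activity is measured on the unperturbed trajectory. At finite noise, noise-driven activity would add a cost that depends on network size.

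## A Lower bounds

### A.1 Quiet windows and erasure

Write $\psi(s)=\phi(s)-s$ and $A=W-I$. The unperturbed trajectory satisfies $\dot x=Ax+f$, where $f=W\psi(x)$. The assumptions on $\phi$ give $\|\psi(x)\|\le C\|x\|^p$ for all $x$. They also give an $r_0>0$ such that $\|x\|\le2\|r\|$ whenever $\|r\|\le r_0$. For either stimulus, $\int_0^\tau\|r\|^2\le2E$.

Since $x_ir_i\ge0$ and $\phi'$ is positive and bounded,
$$\tfrac{d}{dt}\|r\|^2=2\sum_i r_i\phi'(x_i)\big(-x_i+(Wr)_i\big)\le CL\|r\|^2.$$
Consequently,
$$\|r(t)\|^2\le CL\int_{t-1/L}^t\|r\|^2\qquad(t\ge1/L).\tag{4}$$
As $\|r(\tau)\|\ge1$, we obtain the first term of (3):
$$E\ge c/L,\qquad\text{equivalently}\qquad PL\tau\ge c.\tag{5}$$

Let $n\ge1$ be such that $Pn$ is sufficiently small, and set $D=n/L$. By (5), $D\le\tau/3$. Some subinterval of $[0,\tau]$ of length $3D$ has $\int\|r\|^2\le12PD$. Discard its first third and apply (4). This leaves a *quiet window* $I=[t_1,t_1+2D]$ on which
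$$\int_I\|x\|^2\le CPD,\qquad \sup_I\|x\|^2\le CPn,\qquad \int_I\|f\|\le C(Pn)^{p/2}.\tag{6}$$
The third bound follows from the first two and $\|f\|\le CL\|x\|^p$.

**Lemma 4 (erasure).** *Suppose that $t_0+D\le\tau$, that $\tilde x(0)=x(t_0)$, and that $\dot{\tilde x}=A\tilde x+\tilde f$ on $[0,D]$. Then*
$$\mathcal V\le C\int_0^D\Big(\frac{\|\tilde x\|^2}{D^2}+\|\tilde f\|^2+L^2\|\tilde x\|^{2p}\Big)dt.$$

*Proof.* Let $\theta(t)=1-t/D$. Starting at time $t_0$, apply
$$\eta=\dot\theta\tilde x+\theta\tilde f-W\psi(\theta\tilde x).$$
The state follows $\theta\tilde x$ to the origin. It then remains there without further perturbation, so $y(\tau)=0$. The energy of $\eta$ has the stated bound. ∎

Taking $\tilde x$ to be the trajectory itself shows that, on any interval $I'\subset[0,\tau]$ of length $D$,
$$\mathcal V\le C\Big(D^{-2}+L^2\sup_{I'}\|x\|^{2(p-1)}\Big)\int_{I'}\|x\|^2.\tag{7}$$

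### A.2 The lower bound in Theorem 1

If $P$ exceeds a fixed constant, the bound is immediate, since each term of (3) is at most $\tau$ when $V\le L$. Assume therefore that $P$ is small.

*Protection.* By (6) and (7), $\mathcal V/L\le C(P/n+(Pn)^p)$. The choice $n=P^{-(p-1)/(p+1)}$ is admissible, because $Pn=P^{2/(p+1)}$ is small. It gives
$$\mathcal V\le CLP^{2p/(p+1)},\tag{8}$$
which is the third term of (3).

*Timing.* Choose a stimulus with $\int_0^\tau\|r\|^2\le E$. There is a $w\le4E\le\tau/4$ with $\|r(\tau-w)\|\le1/2$. The set $Q=\{t\le\tau/2:\|r(t)\|^2\le4P\}$ has measure at least $\tau/4$, and $\|\dot x\|\le CL\sqrt P$ on $Q$.

Traverse the same trajectory at speed $|Q|/(|Q|+w)$ on $Q$ and at unit speed elsewhere. The state at time $\tau$ is then $x(\tau-w)$, so $|y(\tau)|\le1/2$. The required perturbation is $-w\dot x/(|Q|+w)$, applied for a total time $|Q|+w$. Hence
$$\mathcal V\le CL^2Pw^2/\tau\le CL^2E^3/\tau^2,$$
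which is the second term of (3). ∎

### A.3 Proof of Theorem 2

For part (a), we may assume $k\le P^{-(p-1)/(p+1)}$, since otherwise (8) implies the claim. Choose
$$n=(kP^{p-1})^{-1/p}.$$
Then $1\le k\le n$ and $(Pn)^p=P/k$, so a quiet window exists. We will show that
$$\mathcal V/L\le C\big(P/n+kP^pn^{p-1}+k^{p-1}P^pn\big).\tag{9}$$
The first two terms both equal $k^{1/p}P^{2-1/p}$. The third is no larger, because $k\le n$. Thus (9) proves (a).

*The case $k=\operatorname{rank}W+1$.* The trajectory lies in $\operatorname{range}W+\mathbb Rb$. Its coordinates therefore span a subspace of $L^2([t_1,t_1+D])$ of dimension at most $k$. Let $\{e_j\}$ be an orthonormal basis of this subspace, consisting of continuous functions, and put $\mathcal K(t_0,s)=\sum_je_j(t_0)e_j(s)$. For $t_0\in[t_1,t_1+D]$ and $0\le t\le D$, define
$$\tilde x(t)=\int_{t_1}^{t_1+D}\mathcal K(t_0,s)x(s+t)\,ds,\qquad \tilde f(t)=\int_{t_1}^{t_1+D}\mathcal K(t_0,s)f(s+t)\,ds.$$
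Then $\tilde x(0)=x(t_0)$ and $\dot{\tilde x}=A\tilde x+\tilde f$.

Average over uniform $t_0$. Orthonormality, Bessel's inequality and Young's convolution inequality give, respectively,
$$\mathbb E\,\mathcal K(t_0,t_0)\le\frac kD,\qquad \mathbb E\int_0^D\|\tilde x\|^2\le\int_I\|x\|^2,\qquad \mathbb E\int_0^D\|\tilde f\|^2\le\frac kD\Big(\int_I\|f\|\Big)^2.$$
By Markov's inequality, some $t_0$ satisfies all three bounds up to a factor of $4$. For this $t_0$, Cauchy–Schwarz gives
$$\sup_t\|\tilde x(t)\|^2\le\mathcal K(t_0,t_0)\int_I\|x\|^2\le CkP.$$
Lemma 4 and (6) now yield (9).

*The case $k=\kappa^2$.* Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $A$ for eigenvalues with nonpositive and positive real part. For $t\ge0$, both $e^{At}\Pi_-$ and $e^{-At}\Pi_+$ have norm at most $\kappa$.

Choose times in the first and last quarters of $I$ at which $\|x\|^2\le CP$. Integrate $\Pi_-x$ forward from the first and $\Pi_+x$ backward from the second. Throughout the middle half of $I$, this gives
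$$\|x(t)\|\le C\kappa\big(\sqrt P+(Pn)^{p/2}\big)\le C\sqrt{kP}.$$
Applying (7) to that half yields (9).

For part (b), put $v=V/L$, so that $P\le Kv\nu$ and $v\nu^2=v^{1/p}$. Rearranging (a) gives $k\ge c_K\nu$. This proves the claims about rank and $\kappa$ for small $v$.

Take windows of length $D=K'\nu/L$, where $K'$ is a large multiple of $K$. By (5), $L\tau\ge c\nu/(Kv^{1/p})$, so $D\le\tau$ for small $v$. At least half of the windows have $\int\|r\|^2\le8PD$. Let $X$ be the maximum of $\|r\|^2$ on such a window. Either $X>r_0^2$, or (7) gives
$$v\le CKv/K'+CKK'v\nu^2X^{p-1}.$$
Our choice of $K'$ makes the first term at most $v/2$. In either case, $X\ge c_Kv^{1/p}\ge c_K\nu P/K$. ∎

### A.4 Proof of Proposition 3

Near zero, $\chi=\phi^{-1}$ satisfies $\chi(s)=s+O(|s|^p)$. Let $r^*=\phi(x^*)$ and $\theta=1-t/D$, and follow the path $\chi(\theta r^*)$. Since $Wr^*=\chi(r^*)$, the required perturbation is
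$$\eta=\tfrac d{dt}\chi(\theta r^*)+\chi(\theta r^*)-\theta\chi(r^*).$$
Its energy is at most $C(P_*/D+P_*^pD)$. Take $D=P_*^{-(p-1)/2}$. ∎

## B Components of an optimal network

We temporarily allow *mixed networks*, in which some units have the identity activation. App. C.4 removes these units.

Signals are functions on $\mathbb R$, and those carried by a network vanish on a left half-line. For a signal, $\|u\|$ denotes the $H^1(\mathbb R)$ norm. This space is closed under products, and $\|u\|_\infty\le\|u\|$. We write $S_su=u(\cdot-s)$. Input-to-state and perturbation-to-output gains are $L^2\to L^2$ operator norms.

### B.1 An amplifying delay line

**Lemma 5.** *Let $H$ be a real Schwartz function and let $\delta>0$. For all sufficiently large $d$, there is a stable linear network with at most $Cd$ units and weights of norm at most $C$, whose output is the state of one unit, such that:*

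*(i) its transfer function is $d\,e^{-i\xi d}\big(\hat H(\xi)+\epsilon(\xi)/(1+i\xi)\big)$, with $|\epsilon|\le\delta$;*

*(ii) its input-to-state gain is at most $Cd$, and a perturbation $\eta$ changes the output by at most $Cd\|\eta\|_{L^2}$ in $H^1$.*

*The constants depend on $\delta$ and are uniform over bounded sets of Schwartz functions.*

*Proof. The amplifier.* Choose $k$ with $\sqrt d\le8^k<8\sqrt d$. Consider
$$\dot y_j=y_{j-1}-y_{j+1}\quad(1\le j\le k),\qquad y_0=u-y_1,\quad y_{k+1}=y_k.$$
Its matrix $Z$ has norm at most $3$, and $\frac12\frac d{dt}\|y\|^2=uy_1-y_1^2-y_k^2$. An eigenvector with an imaginary eigenvalue would have $y_k=0$ and would then vanish. Hence $Z$ is Hurwitz.

Let $R(\xi)=(i\xi-Z)^{-1}$. The energy identity gives $|R_{k1}|\le1$. We claim that
$$|R_{j1}|\le5^{k-j},\qquad |R_{kj}|\le5^{j-1}.$$
For $|\xi|\le4$, the first bound follows from the recursion $y_{j-1}=i\xi y_j+y_{j+1}$. For $|\xi|\ge4$, it follows from $\|R\|\le1$. The second bound follows from the first, because reversing the indices takes $Z$ to $Z^\top$.

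For $|\xi|\le1$, the recursion has the distinct unimodular roots $i\xi/2\pm\sqrt{1-\xi^2/4}$. On this interval, the $j$th derivative of $1/R_{k1}$ is therefore $O(k^j)$ for $j=0,1,2$.

Choose $\Omega\ge1$ so that $|(1+i\xi)\hat H|\le\delta/2$ for $|\xi|\ge\Omega/2$. Use the coordinates $x_j=8^jy_j$, with output $x_k$, and speed up time by $\Omega$. The resulting amplifier has bounded weights and transfer function $B(\xi)=8^kR_{k1}(\xi/\Omega)$. Since $5<8$, its input-to-state and perturbation-to-output gains are $O(\sqrt d)$.

*The oscillator bank.* Let $\zeta$ be a smooth even cutoff with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Define a real Schwartz function $f$ by
$$\hat f(\xi)=\zeta(\xi/\Omega)(1+i\xi)\hat H(\xi)\,d/B(\xi)^2.$$
The derivative bounds above give $\|\hat f\|_\infty\le C$ and $\int|tf(t)|\,dt\le C\log^2d$.

Fix $q\ge2$, and set $\Theta=qd$ and $\xi_n=2\pi n/\Theta$. For each $|\xi_n|\le\Omega$, take a mode with eigenvalue $-1/d+i\xi_n$, input weight $\Theta^{-1/2}$, and output weight $\Theta^{-1/2}\hat f(\xi_n)e^{1-i\xi_nd}$. A unitary change of basis makes this system real, and its weights have bounded norm. Its input-to-state and perturbation-to-output gains are $O(\sqrt d)$, because
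$$\frac1\Theta\sum_n\frac1{d^{-2}+(\xi-\xi_n)^2}\le\frac{d^2}\Theta+\frac d2\le d.$$

By Poisson summation, its impulse response is $\omega(t)\sum_{j\in\mathbb Z}f(t-t_j)$, where $t_j=d+j\Theta$ and $\omega(t)=e^{1-t/d}\mathbf 1_{t\ge0}$. We have
$$\sum_j|\omega(t_j+s)-\omega(t_j)|\le C|s|/d.$$
For $|s|\le d/2$ this follows by differentiation, since no $t_j$ lies in $(-d,d)$. For larger $|s|$ it follows because the sum is bounded.

Replacing $\omega(t)$ by $\omega(t_j)$ in each term thus changes the impulse response by $O(\log^2d/d)$ in $L^1$. Since $\omega(t_j)=e^{-jq}\mathbf 1_{j\ge0}$, the transfer function of the bank is
$$e^{-i\xi d}\hat f(\xi)+O(e^{-q}+\log^2d/d),$$
uniformly in $\xi$ and $q\ge2$.

*The cascade.* Connect an amplifier, the bank, a second amplifier, and a unit with transfer function $1/(1+i\xi)$. Since $|B|^2\le64d$, choosing $q$ large and then $d$ large gives (i). The bank has a bounded transfer function, so multiplying the component gains gives (ii). The last unit supplies the $H^1$ bound. ∎

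### B.2 Nonlinear operations at low amplitude

We now use a general leak $\lambda>0$, so that the dynamics are $\dot x=-\lambda x+W\phi(x)+\eta$ plus input. A linear network with dynamics matrix $A$ is implemented by the weights $A+\lambda I$.

Let $\Psi_0:H^1\to H^2$ be a continuous polynomial map that commutes with shifts. Call it *realizable* if, for every sufficiently large integer $k$ and every $R_0,\delta>0$, there are $C,h_0$ with the following property.

For all $0<h\le h_0$, $\lambda>0$ and integers $m\ge1$, put $\Delta=h^{1-p}$. There is a mixed network with at most $C(\Delta+m)$ units and a Hurwitz Jacobian at the origin. Its recurrent and input weights have norm at most $C(1+\lambda)$, and its output weights have norm at most $C$. Whenever $\|u\|\le R_0$ and $\|\eta\|_{L^2}\le\sqrt m\,h^p/C$, the input $\sqrt m\,hu$ produces the output
$$\sqrt m\,h\,S_{k\Delta}[\Psi(u)+e],$$
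where:

- **(R1)** $\Psi$ is defined on the ball of radius $R_0$ in $H^1$ and commutes with shifts. It is within $\delta$ of $\Psi_0$ in $C^1$ on that ball, as a map into $H^2$.
- **(R2)** $\|e\|\le C\|\eta\|_{L^2}/(\sqrt m\,h^p)$.
- **(R3)** When $\eta=0$, the total activity is at most $Cmh^2$.

Realizable maps are closed under linear combination, by connecting networks with equal lag $k$ in parallel. They are also closed under composition, by connecting networks in series. Here one uses that a polynomial map and its derivative are Lipschitz on bounded sets.

**Lemma 6.** *For real Schwartz functions $H,H'$, the maps $u\mapsto H*u$ and $u\mapsto H*(H'*u)^p$ are realizable.*

*Proof.* For the first map, attenuate the input by $1/d$ and apply Lemma 5 with $d=k\Delta$. Property (R2) follows from $\Delta/h=h^{-p}$.

For the second, define
$$\mathcal R=(1+\lambda+\partial_t)^{-1},\qquad F=(1+\lambda)\mathcal R,\qquad \psi_h(s)=h^{-p}\psi(hs).$$
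The operator $\mathcal R:L^2\to H^1$ has norm at most $1$. As $h\to0$, $\psi_h(s)\to as^p$ locally uniformly, together with its derivatives. The kernels $F^{-1}H'$ form a bounded Schwartz family as $\lambda$ varies. By composing with the first map, it suffices to realize $u\mapsto H*(Fu)^p$ with constants independent of $\lambda$.

Use $m$ nonlinear units and one linear unit:
$$\dot x_i=-\lambda x_i-\phi(x_i)+(1+\lambda)hu+\eta_i,\qquad \dot x_0=-(1+\lambda)x_0+(1+\lambda)\sqrt m\,hu+\eta_0.$$
Take $m^{-1/2}\sum_{i\ge1}\phi(x_i)-x_0$ as their output. When $\eta=0$, we have $x_i=hX$ for $i\ge1$, where
$$X=Fu-h^{p-1}\mathcal R\psi_h(X).\tag{10}$$
For small $h$, this equation is a contraction on a ball in $H^1$. Its solution is causal, commutes with shifts, and tends to $Fu$ in $C^1$ as a function of $u$. The linear terms in the output cancel, leaving
$$\sqrt m\,h^p\,\frac{\lambda+\partial_t}{1+\lambda+\partial_t}\,\psi_h(X).$$

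Fix a small $\mu>0$. Send this output through Lemma 5, with delay $k\Delta$, an attenuation $1/k$, and the kernel whose Fourier transform is
$$a^{-1}\hat H(\xi)\,\frac{1+\lambda+i\xi}{\mu+\lambda+i\xi}.$$
For fixed $\mu$, these kernels form a bounded Schwartz family. Since $h^p\Delta=h$, the output has the required scale. Its normalized value can be made arbitrarily close in $C^1$ to
$$H*(Fu)^p-H*\big(\mu e^{-(\mu+\lambda)t}\mathbf 1_{t\ge0}\big)*(Fu)^p.$$
The map $u\mapsto(Fu)^p$ and its derivative are bounded into $L^1$ on bounded sets, because $p\ge2$. The exponential kernel has $L^2$ norm at most $\sqrt\mu$. The second term is therefore $O(\sqrt\mu)$ in $C^1$, as a map into $H^2$. Choosing $\mu$, then the accuracy of the line, then $h_0$ proves (R1). Property (R3) follows from (10) and Lemma 5(ii).

For (R2), we show that $\eta_i$ changes $\phi(x_i)$ by at most $C\|\eta_i\|_{L^2}$ in $L^2$. If $\|\eta_i\|_{L^2}\le h$, add $\mathcal R\eta_i/h$ to (10) and use the contraction estimate. Otherwise, multiply the equation for $x_i$ by $\phi(x_i)$ and integrate. Since $\int_0^s\phi\ge0$ and $s\phi(s)\ge c\phi(s)^2$,
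$$\|\phi(x_i)\|_{L^2}\le\frac{\|(1+\lambda)hu+\eta_i\|_{L^2}}{1+c\lambda}\le C\|\eta_i\|_{L^2}.$$
The unperturbed signal has norm $O(h)$, so the claim holds in this case too. By Cauchy–Schwarz, the population output changes by at most $C\|\eta\|_{L^2}$. The following line maps $L^2$ to $H^1$ with norm $O(\Delta)$, and its own perturbation is controlled by Lemma 5(ii). This gives (R2). ∎

### B.3 A map that restores pulse shape

Let $g(t)=e^{-t^2/2}$, and let $G$ be the Gaussian kernel with $\hat G(\xi)=p^{1/4}e^{-(1-1/p)\xi^2/4}$. Then $G*G*g^p=g$. Define
$$\gamma=G*g^p,\qquad \mathcal Q(u)=G*(G*u)^p,\qquad \Phi(u)=\mathcal Q\Big(\frac{pu-\mathcal Q(u)}{p-1}\Big).$$
The pulse $\gamma$ is a Gaussian fixed by both $\mathcal Q$ and $\Phi$. The map $\Phi$ is realizable. To see this, write $G=G_1*G_1$ with $G_1$ Gaussian, so that
$$\Phi(u)=G*(G_1*u')^p,\qquad u'=\frac{p\,G_1*u-G_1*\mathcal Q(u)}{p-1}.$$

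**Lemma 7.** *There are an iterate $\Psi_0$ of $\Phi$ and constants $\rho,C_1>0$, depending only on $p$, with the following property. Suppose that $\Psi$ satisfies (R1) with $R_0=\|\gamma\|+1$ and $\delta\le\rho$. If $u,\bar u$ lie within $\rho$ of the same translate of $\gamma$, then there is an $s$ with*
$$|s|\le C_1\|u-\bar u\|,\qquad \|\Psi(u)-S_s\Psi(\bar u)\|\le\tfrac12\|u-\bar u\|.$$

*Proof.* We have $D\mathcal Q(\gamma)=p\mathcal M$, where $\mathcal Mu=G*(g^{p-1}(G*u))$ is self-adjoint on $L^2$.

Consider a convolution that takes a Gaussian of variance $\alpha$ to one of variance $\alpha'$. It takes $t^j$ times the first to $(\alpha/\alpha')^jt^j$ times the second, plus terms of lower degree. The two convolutions in $\mathcal M$ take the variance of $\gamma$ to $1$, and take $1/p$ to the variance of $\gamma$. Hence $\mathcal M(t^j\gamma)=p^{-j}t^j\gamma$ plus terms of lower degree. By self-adjointness, $\mathcal M$ is diagonal in the corresponding Hermite basis, with eigenvalues $p^{-j}$.

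It follows that
$$D\Phi(\gamma)=\frac{p^2}{p-1}\mathcal M(I-\mathcal M).$$
Its eigenvalue is $0$ for $j=0$, and $1$ for $j=1$, with eigenvector $\gamma'$. For $j\ge2$, its eigenvalues lie between $0$ and $(p+1)/p^2\le3/4$.

This operator also maps $L^2$ boundedly into $H^1$. Its powers therefore converge, in operator norm on $H^1$, to the $L^2$-orthogonal projection $\Pi$ onto $\gamma'$. Choose an iterate $\Psi_0$ with $\|D\Psi_0(\gamma)-\Pi\|\le1/8$.

By shift invariance, assume that $u,\bar u$ are near $\gamma$ itself. Put $\varepsilon=\|u-\bar u\|$ and define $s$ by $\Pi(u-\bar u)=-s\gamma'$. Then $|s|\le C_1\varepsilon$, and
$$\|\Psi(u)-\Psi(\bar u)+s\gamma'\|\le(1/8+C\rho)\varepsilon.$$
Since $\Psi(\bar u)$ is within $C\rho$ of $\gamma$ in $H^2$, we also have
$$\|S_s\Psi(\bar u)-\Psi(\bar u)+s\gamma'\|\le C|s|(\rho+|s|)\le C\rho\varepsilon.$$
Take $\rho$ sufficiently small. ∎

## C The upper bound in Theorem 1

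### C.1 Scaling and parameters

Rescale time by $\Lambda=L/C_0\ge1$, where $C_0$ will bound the weights constructed below. The leak becomes $\ell=1/\Lambda\le1$, the delay becomes $T=\Lambda\tau$, and the required barrier becomes $v=V/\Lambda$. Activity is multiplied by $\Lambda$.

It suffices to construct, for large $T$ and small $v$, a solution with weights bounded independently of $T,v,\ell$, barrier at least $v$, and infinite-horizon activity $O(TP)$. In this appendix, $P$ is the design parameter
$$P=K\max\big\{T^{-1},\ (v/T)^{1/3},\ v^{(p+1)/2p}\big\}$$
for a large constant $K$. Set $h=P^{1/(p+1)}$ and $\Delta=h^{1-p}$. Then
$$h^2=P\Delta,\qquad h^{2p}=P/\Delta,\qquad v\le h^{2p}/K,\qquad 1+\sqrt{Tv/P}\le2TP.\tag{11}$$

We choose constants in the following order:

1. A small accuracy $\delta$, depending only on $p$. This fixes the constants of the components.
2. A large population constant $m_0$.
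3. The constant $K$.
4. Thresholds on $T$ and $v$ that make $P$ sufficiently small.

Constants in $O(\delta)$ below depend only on $p$. We consider any perturbation with $\int\|\eta\|^2\le v$. For now, assume that $\phi$ is odd, so that it suffices to treat $z=1$.

### C.2 Carrying the pulse across the delay

Start with a linear unit that has $x(0)=zh$ and decay rate $1$. Pass its output through Lemma 5 with delay $\Delta$, attenuation $1/\Delta$, and kernel $\gamma+\gamma'$. After removing the delay and the factor $h$, the unperturbed signal $\bar u_0$ is within $\delta$ of $\gamma$. The perturbation adds an error $e_0$ satisfying (R2).

Follow this with $n\le2T/\Delta$ identical stages that realize $\Psi_0$ with $m=1$ and lag $k\Delta$. The number $n$ is chosen in App. C.3. With delays removed, the unperturbed and perturbed signals obey
$$\bar u_{j+1}=\Psi(\bar u_j),\qquad u_{j+1}=\Psi(u_j)+e_{j+1}.$$
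The stages use disjoint units, so (R2) and (11) give
$$\sum_j\|e_j\|^2\le Cv/h^{2p}\le C/K.\tag{12}$$

Apply Lemma 7 to $\bar u_j$ and a nearby translate of $\gamma$, using $\|\Psi(\gamma)-\gamma\|\le\delta$. By induction, $\bar u_j$ stays within $2\delta$ of a translate of $\gamma$. Including delays, the center $t_j$ of that translate advances by $k\Delta+O(\delta)$ at each stage.

Next apply Lemma 7 to the perturbed and unperturbed signals. We obtain shifts $s_j$, with $s_0=0$, for which $\varepsilon_j=\|u_j-S_{s_j}\bar u_j\|$ satisfies
$$\varepsilon_{j+1}\le\tfrac12\varepsilon_j+\|e_{j+1}\|,\qquad |s_{j+1}-s_j|\le C_1\varepsilon_j.$$
For large $K$, induction gives $\varepsilon_j\le\delta$, so the hypotheses of (R2) and Lemma 7 hold at every stage. Summing, and using (11), (12) and Cauchy–Schwarz,
$$|s_n|\le2C_1\sum_j\|e_j\|\le C\sqrt{\frac{Tv}{\Delta h^{2p}}}=C\sqrt{Tv/P}.$$
We can therefore fix $w=2^J\ge2$, independently of $n$ and $\eta$, such that
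$$|s_n|\le\delta w,\qquad w\le C\big(1+\sqrt{Tv/P}\big)\le CTP.\tag{13}$$
By (R3), the activity of this part of the network is at most $C(n+1)h^2\le CTP$.

### C.3 Broadening the output

Let $U$ be the Gaussian kernel with $U*\gamma=\gamma(\cdot/2)$. It has $L^1$ norm $2$. The map $u\mapsto U*\Psi_0^3(u)$ is realizable, where $\Psi_0^3$ denotes the third iterate. Fix an admissible amplitude $h_0$ for this map at accuracy $\delta$, and put
$$m_j=\lceil m_0(1+2^jv)\rceil,\qquad A_j=\sqrt{m_j}\,h_0\qquad(1\le j\le J).$$

First pass the signal through Lemma 5 with kernel $U$, a delay $d\in[h^{-p},2h^{-p}]$, and attenuation $A_1/(hd)$. This raises its scale to $A_1$ and doubles its width. The activity of this line is $O(1)$. Its relative perturbation error is at most $C\sqrt v/h^p\le\delta$.

Then apply $J$ stages realizing $U*\Psi_0^3$. Stage $j$ uses amplitude $h_0$, population $m_j$, and time unit $2^j$. Consecutive stages are joined with the bounded gain $A_{j+1}/A_j$.

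In the time unit of stage $j$, the leak is $\lambda=2^j\ell$ and the perturbation energy is at most $2^jv\le m_j/m_0$. For large $m_0$, the error in (R2) is thus at most $\delta$. In the time unit of App. C.1, the weights are bounded by $C(1+2^j\ell)/2^j\le2C$.

Suppose the normalized input to a stage is within $\varepsilon\le\rho$ of a translate of $\gamma$. By Lemma 7, $\Psi_0^3$ reduces this distance to $\varepsilon/8$ and moves the center by at most $2C_1\varepsilon$ local time units. Convolution with $U$ at most doubles the distance. Passing to the next time unit multiplies it by at most $\sqrt2$. The next input is therefore within
$$\sqrt2(\varepsilon/4+2\delta)\le\varepsilon/2+3\delta$$
of a translate of $\gamma$. All these distances remain $O(\delta)$, and the total displacement is $O(\delta)\sum_j2^j=O(\delta w)$.

Let $D_{\rm out}\le Cw$ be the sum of the prescribed lags of these stages. By (13), the last unit has state
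$$A_J\Big[\gamma\Big(\frac{t-t_*}{2w}\Big)+O(\delta)\Big],\qquad t_*=t_n+d+D_{\rm out}+O(\delta w),\tag{14}$$
uniformly in $t$ and $\eta$.

We now choose $n$ and $d$ so that $t_n+d+D_{\rm out}=T$. This is possible for small $P$. Indeed, $D_{\rm out}\le CTP$, $t_0=\Delta\le h^2T$ and $h^{-p}\le hT$ are small fractions of $T$. The increments of $t_j$ lie between $\Delta/2$ and $(k+1)\Delta\le h^{-p}$, and $h^{-p}$ is the length of the allowed range for $d$. The resulting $n$ is at most $2T/\Delta$.

By (14), the state of the last unit at time $T$ is $A_J\gamma(0)(1+O(\delta))$ for every admissible perturbation. The activity of the broadening stages is at most
$$C\sum_j2^jm_j\le C(w+w^2v)\le CTP,$$
where we used (13) and $v\le P$.

*Even $p$.* In this case, use two copies of the chain, one for each stimulus. Launch the signal $u=zg^p$ in place of $z\gamma$, and apply the two realizable maps
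$$u\mapsto\tfrac12\big[\pm G*u+G*(G*G*u)^p\big].$$
With sufficiently accurate components, their outputs are within $\delta$ of $\frac12(1\pm z)\gamma$, apart from errors satisfying (R2). The analysis above applies to the copy that receives $\gamma$, and we choose $n,d$ separately for each copy. In the other copy, all normalized signals remain $O(\delta)$, because $\Psi_0(u)=O(\|u\|^2)$ near zero.

### C.4 Removing linear units and normalizing the readout

Add one unconnected linear unit with decay rate $1$ and zero initial state. Its state is at most $\sqrt v$ under any admissible perturbation.

The mixed network is a cascade of components with bounded weights, so its weight matrix $W_0$ has norm at most a constant $C_0$. It has $O(T)$ units, and its Jacobian at the origin is Hurwitz. Its unperturbed trajectories tend to zero, since their states and derivatives lie in $L^2(0,\infty)$.

Replace each linear unit by $N'$ units with activation $\phi$. Let $\iota$ be the isometry that sends its coordinate vector to $\mathbf 1/\sqrt{N'}$ and leaves the other coordinates unchanged. Use the weights $\iota W_0\iota^\top$, and embed the initial state by $\iota$. This preserves the operator norm and the rank.

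For each replacement block with state $X\in\mathbb R^{N'}$,
$$\Big|\frac1{\sqrt{N'}}\sum_i\phi(X_i)-\frac1{\sqrt{N'}}\sum_iX_i\Big|\le\frac{C\|X\|^2}{\sqrt{N'}}.$$
By Grönwall's inequality, the full state is bounded on each finite interval, uniformly in $N'$ and in admissible $\eta$. A second application shows that the projected states and rates converge to those of the mixed network with perturbation $\iota^\top\eta$. The convergence is uniform over admissible $\eta$.

When $\eta=0$, the blocks remain uniform and act through $\sqrt{N'}\phi(s/\sqrt{N'})$. These functions have derivative $1$ at zero and uniformly quadratic remainders. A single quadratic Lyapunov function therefore controls the decay near the origin for all $N'$. Hence the infinite-horizon activity also converges, and it is $O(TP)$ for large $N'$.

Finally, choose the readout coefficient on the last block so that $y(T)=z$ exactly when $\eta=0$. For even $p$, choose the two coefficients by solving a $2\times2$ system whose matrix is within $O(\delta)$ of $A_J\gamma(0)I$ in relative terms. These coefficients have magnitude at most $1/2$ when $m_0$ is large. Put the remaining readout weight on the unconnected block, so that $\|c\|=1$.

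For every perturbation of energy at most $v$, we then have
$$|y(T)-z|\le O(\delta)+\sqrt v+o_{N'}(1)<\tfrac12.$$
The barrier is therefore at least $v$, and the activity is $O(TP)$. Undoing the time rescaling gives the upper bound in (3) and completes the proof of Theorem 1. ∎
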